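# Teaching a surface from few sample points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many points a teacher must choose so that a learner, who thickens the points to balls of one common radius, obtains the homotopy type of a closed orientable surface of genus $g$. Wang, Givchi and Shafto gave the upper bound $49g+2$ in $\mathbb R^3$. We show that the answer lies between $(2g-1)/5$ and $4g+44g^{2/3}$. It has order $g$ in every fixed ambient dimension, but order $\sqrt g$ when the teacher may choose the dimension.

## 1 Introduction

A learner can recover the topology of a manifold from a sufficiently dense random sample [14]. A teacher who selects the data may hope to manage with far fewer points. Wang, Givchi and Shafto [18] formalized this question for learners who form a union of equal balls. They bounded the number of points needed for a surface of genus $g$ in $\mathbb R^3$ by $49g+2$.

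The aim of this paper is to find the true order of growth. Write $t_d(g)$ for the least number of points needed in $\mathbb R^d$, put $t_\infty(g)=\min_d t_d(g)$, and let $\tau_d$ be the kissing number of $\mathbb R^d$. The main result is that, for all $g\ge1$ and $d\ge 3$,

$$\frac{2g-1}{5}\le t_3(g)\le 4g+44g^{2/3},\tag{1}$$

$$\frac{4g-2}{\tau_d-2}\le t_d(g)\le C\Big(\frac gd+\sqrt g\Big),\tag{2}$$

$$\sqrt{12g}\le t_\infty(g)\le 7\sqrt g+20g^{1/4}+39,\tag{3}$$

where $C$ is an absolute constant. The upper bound in (1) is below $49g+2$ for every genus. The lower bound in (3) follows from work of Borghini and Minian [1], and to our knowledge no lower bound of larger order was known in any dimension. The other five inequalities are proved here.

Sec. 2 fixes the model. Sec. 3 gives the construction in $\mathbb R^3$, the lower bound, and the construction in high dimensions. Sec. 4 discusses what remains open.

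## 2 Preliminaries

Throughout, $\mathcal M_g$ is the closed connected orientable surface of genus $g\geq 1$, and $d\ge3$. Given a finite set $\mathcal D\subset\mathbb R^d$, a learner in the **class $\mathcal A(\epsilon)$** of [18] forms the union $U_\epsilon(\mathcal D)$ of the closed balls of radius $\epsilon$ centered at its points. We call $\mathcal D$ a **teaching set** if $U_\epsilon(\mathcal D)\simeq\mathcal M_g$ for some $\epsilon>0$. The **minimal teaching number** $t_d(g)$ is the least size of a teaching set in $\mathbb R^d$.

In [18] the points must also lie on a manifold of the given homotopy type. This is no restriction: diffeomorphisms of $\mathbb R^d$ act transitively on $n$-tuples of distinct points, so every finite set lies on an embedded copy of $\mathcal M_g$. As in [18], the upper bounds let the teacher choose the embedding. The lower bounds hold for every embedding.

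The **Čech complex** of $\mathcal D$ consists of the subsets that fit in a closed ball of radius $\epsilon$. By the nerve theorem it is homotopy equivalent to $U_\epsilon(\mathcal D)$. It is unchanged by enlarging the ambient space, so $t_{d+1}(g)\le t_d(g)$. A *triangle* of a complex always means a 2-simplex, while a *3-cycle* means three mutually adjacent vertices.

We use three standard facts.

- **(F1)** Three points at mutual distances at most $\sqrt3\,r$ lie in a ball of radius $r$. This is Jung's theorem in the plane.
- **(F2)** Among three points in a ball of radius $r$, two are at distance at most $\sqrt3\,r$. Indeed, with the center as origin, $\sum_{i<j}|x_i-x_j|^2\le3\sum_i|x_i|^2\le 9r^2$.
- **(F3)** The **kissing number** $\tau_d$ is the largest number of directions in $\mathbb R^d$ with pairwise angles at least $60^\circ$. One has $\tau_3=12$ [16], and $\tau_d\le3^d$ by comparing volumes.

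## 3 Sample points and surface teaching

### 3.1 Surface teaching in three dimensions

The construction in [18] teaches a torus with 51 points and then glues tori together. We let the handles share their points by following the periodic polyhedron $\{4,6\,|\,4\}$ of Petrie and Coxeter [2], which consists of half the squares of the cubic lattice. Equal balls at the lattice points fill either all squares or none. To distinguish the two halves we turn certain cubes slightly, as in the rotating squares mechanism of [8].

Let $H\subset\mathbb Z^3$ be finite. Regard it as a graph in which points at distance 1 are adjacent, and assume that it is connected. If it has $e(H)$ edges, put

$$g(H)=e(H)-|H|+1,\qquad b(H)=6|H|-2e(H).$$

For $h\in H$, the axis-parallel unit cube centered at $2h$ is a *node*. Its *corners* are $2h+\frac12\sigma$, with $\sigma\in\{\pm1\}^3$. For an edge $hh'$ of $H$, the unit cube centered at $h+h'$ is a *connector*. Its four faces not shared with a node are its *walls*. Whenever $h\in H$, $u\in\mathbb Z^3$ is a unit vector and $h+u\notin H$, the point $2h+u$ is a *cap*. There are $b(H)$ caps, one over each face of a node that has no connector.

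Let $J$ be the skew-symmetric $3\times3$ matrix whose entries above the diagonal equal 1. For small $\delta>0$, let $\mathcal D_H$ consist of the caps and the moved corners

$$2h+\tfrac12(I+\delta J)\sigma .$$

Choose the radius by $4\epsilon^2=2-2\delta$.

**Example 3.1.** If $H$ is a 4-cycle, the four nodes and four connectors form a square ring. There are 32 corners and 16 caps. The next proposition shows that these 48 points teach a torus.

**Proposition 3.2.** *For all sufficiently small $\delta$, the Čech complex of $\mathcal D_H$ is a triangulation of the closed orientable surface of genus $g(H)$. Moreover,*
$$|\mathcal D_H|=4(g(H)-1)+3b(H).$$

*Proof.* The number of points is $8|H|+b(H)$. Since $g(H)-1=2|H|-b(H)/2$, this gives the formula. We now list the simplices.

*Edges between corners.* Before the move, distances between corners are $1$, $\sqrt2$, or at least $\sqrt3$. Pairs of the first kind are the edges of nodes and connectors, and they belong to the complex. Pairs of the last kind do not.

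Consider a pair at distance $\sqrt2$, with sign vectors $\sigma,\sigma'$ and difference $y=y_i\mathbf e_i+y_j\mathbf e_j$, where $y_i,y_j\in\{\pm1\}$. Put $\eta_i=1$ if the centers of the two nodes have the same $i$th coordinate, and $\eta_i=-1$ otherwise. Define $\eta_j$ in the same way. Then
$$\tfrac12(\sigma-\sigma')=\eta_iy_i\mathbf e_i+\eta_jy_j\mathbf e_j,$$
so the squared distance after the move is
$$2+2\delta J_{ij}y_iy_j(\eta_j-\eta_i)+O(\delta^2).$$
If $\eta_i=\eta_j$, this exceeds $4\epsilon^2$. The case $\eta_i\ne\eta_j$ occurs exactly for diagonals of walls. The two diagonals of a wall have opposite values of $y_iy_j$, so their squared lengths are $2\pm4\delta+O(\delta^2)$. Hence exactly one diagonal of each wall is an edge.

*Edges at caps.* Caps are integer points with odd coordinate sum, so any two are at distance at least $\sqrt2>2\epsilon$. Before the move, a cap is at distance $\sqrt3/2$ from the four corners of its face and at least $\sqrt{11}/2$ from all other corners. It is therefore adjacent to exactly those four corners.

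*Triangles.* A 3-cycle through a cap consists of the cap and one side of its face. It has diameter $1+O(\delta)$, so it is a triangle by (F1).

By parity, a 3-cycle of corners has either zero or two sides of original length 1. In the first case it is close to an equilateral triangle of side $\sqrt2$. Its enclosing radius is then close to $\sqrt{2/3}>1/\sqrt2$, so it is not filled. In the second case it is half of a wall, cut along the short diagonal. The angle opposite that diagonal is $\pi/2+O(\delta)$. By the law of sines, the squared circumdiameter is $2-4\delta+O(\delta^2)<4\epsilon^2$, so this 3-cycle is filled.

*The surface.* The 2-skeleton thus consists of a four-sided cone at each cap and a tube of four walls around each connector. Cut every tube along its middle circle. The piece belonging to $h$ is the boundary of a cube in which each face has been replaced by a disk or an annulus. It is a sphere with $\deg h$ holes.

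The 2-skeleton is therefore a closed connected surface with Euler characteristic $\sum_h(2-\deg h)=2-2g(H)$. Flattening the cones identifies it with the boundary of the union of nodes and connectors in $\mathbb R^3$, so it is orientable. A connected triangulated surface with more than four vertices contains no boundary of a tetrahedron, so there are no higher simplices. $\square$

It remains to reach every genus while keeping $b(H)$ small.

**Proposition 3.3.** *For every $g\ge1$, $\;t_3(g)\le4g+44g^{2/3}$.*

*Proof.* It suffices to find $H$ with $g(H)=g$ and $3b(H)-4\le44g^{2/3}$.

For $g\le8$, take the ladder $H=\{0,\dots,g\}\times\{0,1\}\times\{0\}$. Then $g(H)=g$ and $3b(H)-4=18g+26$. The required inequality holds at $g=1$ and $g=8$, and between them by concavity.

Let $g\ge9$. The box $\{1,\dots,k\}^3$ has $g(H)=G(k):=(k-1)^2(2k+1)$. Choose the least $k$ with $G(k)\ge g$. Then $k\ge3$. Add the points of the box in lexicographic order. Each point after the first has one, two or three earlier neighbors. So all initial segments are connected, and one of them has $g(H)\in\{g-1,g\}$. It meets each axis-parallel line in an interval, which gives $b(H)\le6k^2$.

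If $g(H)=g-1$, add $(0,1,1)$ and $(0,1,2)$. This adds two vertices and three edges, raising $g(H)$ by 1 and $b(H)$ by 6. In either case,
$$3b(H)-4\le18k^2+14.$$
For $k=3$ the right side is $176\le44g^{2/3}$. For $k\ge4$,
$$g>G(k-1)=(k-1)^3+k(k-3)^2-3>(k-1)^3,$$
and so $44g^{2/3}\ge44(k-1)^2\ge18k^2+14$. $\square$

**Remark 3.4.** The error terms in Proposition 3.2 do not depend on $H$. One value of $\delta$ therefore serves for all genera, and every radius with $2-3\delta\le4\epsilon^2\le2-\delta$ gives the same complex.

### 3.2 Surface teaching in a fixed dimension

Answering a question of Karoubi and Weibel [10], Borghini and Minian [1, Theorem 2.7] proved that a simplicial complex homotopy equivalent to $\mathcal M_g$ has at least $(7+\sqrt{1+48g})/2$ vertices. Applied to the Čech complex, this gives the lower bound in (3).

Neither embeddability nor the first Betti number alone can raise this to a linear bound. A polyhedral surface in $\mathbb R^3$ with $n$ vertices can have genus of order $n\log n$ [13]. A union of $n$ equal balls in $\mathbb R^3$ can have first Betti number of order $n^2$ [5].

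The closest linear bounds are Goff's for the first Betti number of Vietoris–Rips complexes [7], and that of Edelsbrunner, Kahle and Kanazawa for holes that persist over a fixed range of radii [4]. A teaching set need only work at a single radius. To handle this, we combine a packing argument like Goff's with Poincaré duality.

For a set $E$ of edges of a complex, form its **closure** $\overline E$ by repeatedly adding the third edge of any triangle whose other two edges are already present.

**Example 3.5.** The seven-vertex torus has triangles $\{i,i+1,i+3\}$ and $\{i,i+2,i+3\}$, with $i\in\mathbb Z/7$. The seven edges $\{i,i+1\}$ connect all vertices and include a side of every triangle. This attains equality in the next proposition.

The graph $Y$ in the proof is a union of tracks in the sense of Dunwoody [3]. The counting in finite covers is suggested by the theories of cost and $L^2$-Betti numbers [6, 12], though no result from them is needed.

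**Proposition 3.6.** *Let $K\simeq\mathcal M_g$ be a simplicial complex with $n$ vertices, and let $E$ be the edge set of a connected spanning subgraph. If every triangle of $K$ has an edge in $\overline E$, then $|E|\ge n+2g-2$.*

*Proof.* Each triangle has zero or two edges outside $\overline E$: one is excluded by closure and three by hypothesis. Let $X$ be the 2-skeleton of $K$. Draw a graph $Y\subset X$ whose vertices are the midpoints of the edges outside $\overline E$. In each triangle containing two such midpoints, join them by a segment. Let $Y_1,\dots,Y_m$ be the components of $Y$, where possibly $m=0$.

*Step 1: each $Y_j$ contains a loop that is nonzero in $H_1(K;\mathbb Z)$.* We use cohomology over $\mathbb F_2$. Let $\alpha$ be the cochain equal to 1 on the edges that meet $Y_j$, and 0 elsewhere. It is a nonzero cocycle that vanishes on $E$. A coboundary vanishing on a connected spanning subgraph is zero, so $[\alpha]\ne0$. By Poincaré duality for $\mathcal M_g$, there is $\beta\in H^1(K)$ with $[\alpha]\smile\beta\ne0$. The product remains nonzero on $X$, since $H^2(K)\to H^2(X)$ is injective.

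The open set $X\setminus Y_j$ deformation retracts onto the subcomplex of simplices that miss $Y_j$. To see this, in each cut triangle push one part linearly to its vertex and the other to the uncut side, and push the halves of each cut edge to their endpoints. Hence $[\alpha]$ vanishes on $X\setminus Y_j$.

Suppose that $\beta$ vanished on $Y_j$. It would then vanish on an open regular neighborhood $N$ of $Y_j$ in $X$. The two classes would lift to $H^1(X,X\setminus Y_j)$ and $H^1(X,N)$, and their product would come from $H^2(X,X)=0$. This is a contradiction. So $\beta$ is nonzero on some loop $\gamma_j$ in $Y_j$, which proves Step 1.

*Step 2: counting cocycles in a cover.* Since $H_1(K;\mathbb Z)\cong\mathbb Z^{2g}$, there is a surjective homomorphism $\phi:H_1(K;\mathbb Z)\to\mathbb Z$ with $\phi(\gamma_j)\neq0$ for all $j$. Let $p$ be a prime larger than every $|\phi(\gamma_j)|$, and let $\widetilde K$ be the connected $p$-fold cover defined by $\phi$ modulo $p$. The preimage of each $Y_j$ is connected, because $\phi(\gamma_j)$ generates $\mathbb Z/p$.

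The complex $\widetilde K$ has $pn$ vertices and is homotopy equivalent to the surface of genus $p(g-1)+1$. Its space of 1-cocycles over $\mathbb F_2$ therefore has dimension
$$(pn-1)+\big(p(2g-2)+2\big)=p(n+2g-2)+1.$$

Take a cocycle that vanishes on the $p|E|$ lifts of edges of $E$. By the cocycle equation, it vanishes on all lifts of edges of $\overline E$. It then takes equal values on two edges whose midpoints are adjacent in the preimage of $Y$. That preimage has $m$ components, so these cocycles form a space of dimension at most $m$. Thus
$$p(n+2g-2)+1\le p|E|+m.$$
Divide by $p$ and let $p\to\infty$. $\square$

For a Čech complex, a small set $E$ is supplied by a version of Toussaint's relative neighborhood graph [17]. This graph is also used in [11] to compute the first persistent homology of Vietoris–Rips filtrations.

**Proposition 3.7.** *For all $g\ge1$ and $d\ge3$, $\;t_d(g)\ge(4g-2)/(\tau_d-2)$. In particular, $t_3(g)\ge(2g-1)/5$.*

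*Proof.* Take a teaching set of $n$ points, scale so that $\epsilon=1$, and let $K$ be its Čech complex. Call a pair of points *short* if their distance is at most $\sqrt3$. Short pairs are edges of $K$. By (F1), every 3-cycle of short edges is a triangle. By (F2), every triangle has a short edge.

Order the short edges by increasing length, breaking ties arbitrarily. Let $R$ consist of those that are not the last edge of any 3-cycle of short edges. Induction along the order shows that $\overline R$ contains all short edges.

Two edges $va,vb\in R$ make an angle of at least $60^\circ$. Otherwise $|a-b|<\max(|v-a|,|v-b|)$, so $ab$ is short and the last edge of the 3-cycle $vab$ is $va$ or $vb$. By (F3), all degrees in $R$ are at most $\tau_d$.

Regard $R$ as a spanning graph, and consider a component with $n'\ge2$ vertices. Let $u,v$ be a farthest pair of its vertices. Every edge $ux$ of $R$ satisfies $\langle x-u,v-u\rangle>0$. The direction $u-v$ can therefore be added to the edge directions at $u$ without creating an angle below $60^\circ$. So $u$ has degree at most $\tau_d-1$, and so does $v$. The component thus has at most $\tau_dn'/2-1$ edges. This bound also holds when $n'=1$.

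If $R$ has $c$ components, add $c-1$ edges of the connected complex $K$ to obtain a connected spanning graph $E$. Proposition 3.6 applies and gives
$$n+2g-2\le|E|\le\frac{\tau_dn}2-c+(c-1).$$
Rearranging proves the claim. $\square$

**Remark 3.8.** In the demonstration model of [18], a triangle $abc$ can be shown as $[[a,b],[a,c]]$. A learner who glues the demonstrated triangles obtains $\mathcal M_g$ from the $O(\sqrt g)$ vertices of a minimal triangulation [9]. If a repeated point is counted once, Proposition 3.7 shows that demonstrations save an unbounded factor over $\mathcal A(\epsilon)$ in every fixed dimension.

### 3.3 Surface teaching in high dimensions

A small triangulation need not be a Čech complex, so [9] does not directly give a small teaching set. Near a regular simplex, however, the circumradius of a triangle is governed by a sum over its edges. We therefore define a **certificate** for a 2-complex to be a real weight $w$ on its edges such that triangles have negative total weight and all other 3-cycles have positive total weight.

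The following example adapts the cyclic triangulations with complete tripartite graph, which go back to Ringel and Youngs [15]. We replace addition modulo an integer by ordinary addition, which makes a certificate possible.

**Example 3.9.** Let $s\ge1$, $k=s+1$ and $m=2k-1$. The *block* $B_s$ has vertices $a_i,b_i,c_i$ for $0\le i\le m$, and triangles
$$a_ib_jc_l\qquad\text{with } i+j+l\in\{m-1,m\}.$$
Two vertices are adjacent exactly when their letters differ and their indices sum to at most $m$. In particular, $B_s$ is connected. With $r=m-i$, the link of $a_i$ is the path $b_rc_0b_{r-1}c_1\cdots b_0c_r$, and the other links are symmetric. Hence $B_s$ is a surface with boundary. Orient a triangle as $(a,b,c)$ when its index sum is $m$, and oppositely otherwise. Triangles sharing an edge have different sums, so this orients the surface.

The boundary edges are those with index sum $m$. They form the $k$ disjoint hexagons
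$$a_i\,b_{m-i}\,c_i\,a_{m-i}\,b_i\,c_{m-i},\qquad0\le i<k.$$
Call the vertices of index $i$ in this hexagon *low*, and the others *high*. No two high vertices are adjacent.

The block has $6k$ vertices, $3k(2k+1)$ edges and $4k^2$ triangles. Its Euler characteristic is $3k-2k^2$, so its genus is $(k-1)^2=s^2$.

Put $\mu=m-\frac12$. Give an edge with indices $i,j$ the weight
$$2ij+\tfrac12(i^2+j^2)-\mu(i+j)+\tfrac13(\mu^2-1).$$
Every 3-cycle has the form $a_ib_jc_l$, and its weight is $(i+j+l-\mu)^2-1$. This is negative for triangles and positive otherwise, so $B_s$ has a certificate.

We now join blocks into a closed surface and turn the certificate into a set of points.

**Proposition 3.10.** *Let $g=s_1^2+\dots+s_q^2$, with integers $1\le s_i\le s$. If $d\ge14s+17$, then*
$$t_d(g)\le7(s_1+\dots+s_q)+8q-1.$$

*Proof.* *Step 1: a closed surface with a certificate.* Take disjoint blocks $B_{s_1},\dots,B_{s_q}$. Choose $M>1$ larger than the absolute value of every weight in them.

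Between each two consecutive blocks, put a new unfilled 3-cycle $x_1x_2x_3$, called a *neck*. Attach it to an unused boundary hexagon of each of the two blocks. This is possible because every block has at least two hexagons. If the hexagon is $h_1l_1h_2l_2h_3l_3$, with the $h_i$ high, attach the neck by the annulus with triangles
$$x_ih_il_i,\qquad x_il_ih_{i+1},\qquad x_ix_{i+1}h_{i+1}\qquad(i\in\mathbb Z/3).$$
Give the neck edges weight 1, and the edges from the neck to a hexagon weight $-M$. Since high vertices are not adjacent, the only new 3-cycles are the listed triangles and the neck. The former have negative weight, and the neck has weight 3.

Close each remaining hexagon by a cone with a new apex. Give the edges from the apex to low vertices weight $M$, and those to high vertices weight $-2M$. A 3-cycle through the apex, a low vertex and a high vertex is a triangle of the cone and has negative weight. Any other 3-cycle through the apex has two low vertices and positive weight.

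The result $S$ is a connected sum of orientable surfaces of genera $s_i^2$. It triangulates $\mathcal M_g$ and has a certificate. Its number of vertices is
$$7\sum_i(s_i+1)-2(q-1)+3(q-1)=7\sum_is_i+8q-1.$$

*Step 2: completing the graph.* Divide the vertices into groups $V_1,\dots,V_{2q-1}$, where $V_{2i-1}$ is the $i$th block with its apexes and $V_{2i}$ is the $i$th neck. Let $\Gamma$ be the graph joining all pairs in the same group or in consecutive groups. It contains the graph of $S$. Each $V_j$ and each $V_j\cup V_{j+1}$ induces a connected subgraph of $S$.

While some edge of $\Gamma$ is missing, one of these sets induces a connected graph that is not complete. It therefore contains nonadjacent vertices $u,v$ with a common neighbor. Perturb the certificate slightly so that the numbers $w(ux)+w(xv)$, taken over all common neighbors $x$ in the whole complex, are distinct. Choose $w(uv)$ so that $w(ux)+w(xv)+w(uv)$ is negative for the minimizing $x$ and positive for all others. Add the edge $uv$ and that one triangle $uvx$.

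This is the inverse of an elementary collapse, and the new complex again has a certificate. Repeating it gives a 2-complex $S'\simeq\mathcal M_g$ with graph $\Gamma$ and a certificate $w$.

*Step 3: realizing $\Gamma$.* In $\mathbb R^{14s+17}$, choose a line and subspaces $W_0,W_1,W_2,W_3$, all mutually orthogonal, with
$$\dim W_0=\dim W_2=2,\qquad\dim W_1=\dim W_3=7s+6.$$
Put $\alpha_j=3/(2|V_j|)$ and $\lambda_j=\sqrt{\alpha_j+\alpha_{j+1}}$. One of any two consecutive groups has three elements, so $\lambda_j>1/\sqrt2$.

Mark points $z_1,z_2,\dots$ in order on the line, with $|z_{j+1}-z_j|=\lambda_j$. Place $V_j$ at the vertices of a regular simplex of side $\sqrt3$, centered at $z_j$ and contained in $z_j+W_{j\bmod4}$. There is room because an odd group has at most $7s+7$ vertices. The squared circumradius of this simplex is $\frac32-\alpha_j$.

The squared distance from a point of $V_j$ to a point of a later group is therefore:

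- $3-\alpha_j-\alpha_{j+1}+\lambda_j^2=3$ for $V_{j+1}$;
- $3+2\alpha_{j+1}+2\lambda_j\lambda_{j+1}>4$ for $V_{j+2}$;
- greater than $9/2$ for every later group.

Thus the positions $p_v$ give each edge of $\Gamma$ length $\sqrt3$, and put all other pairs at distance greater than 2.

*Step 4: selecting the triangles.* We choose vectors $\xi_v$ with
$$2\langle p_v-p_u,\xi_v-\xi_u\rangle=w(uv)\qquad\text{for every edge }uv\text{ of }\Gamma.$$
To do so, treat the vertices one at a time in the order of their groups. A vertex $v\in V_j$ and its earlier neighbors $u$ lie in $V_{j-1}\cup V_j$, so they form a regular simplex. The vectors $p_v-p_u$ are linearly independent, and the equations for $\xi_v$ have a solution.

Consider the Čech complex at radius 1 of the points $p_v+\delta\xi_v$, for small $\delta>0$. Its graph is $\Gamma$, and the edge $uv$ has squared length $3+\delta w(uv)+O(\delta^2)$.

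Every 3-cycle is acute, so its enclosing radius is its circumradius. The squared circumradius is a smooth symmetric function of the squared side lengths, homogeneous of degree one and equal to 1 at $(3,3,3)$. Each partial derivative there is therefore $1/9$. For a 3-cycle $uvx$, the squared circumradius is
$$1+\frac\delta9\big(w(uv)+w(vx)+w(xu)\big)+O(\delta^2).$$
So the filled 3-cycles are exactly the triangles of $S'$. Four mutually adjacent points have squared enclosing radius close to $9/8$, so there are no higher simplices. The Čech complex equals $S'$. $\square$

**Proposition 3.11.** *The upper bounds in (2) and (3) hold.*

*Proof.* By Lagrange's theorem, an integer $r\ge0$ is a sum of at most four positive squares. By the Cauchy–Schwarz inequality, their roots sum to at most $2\sqrt r$.

For (3), write $g=\lfloor\sqrt g\rfloor^2+r$ with $0\le r\le2\sqrt g$. Proposition 3.10, with $q\le5$, gives
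$$t_\infty(g)\le7\sqrt g+14\sqrt2\,g^{1/4}+39,$$
and $14\sqrt2<20$.

For (2), first let $d\ge31$ and put $s=\lfloor(d-17)/14\rfloor$, so that $s\ge d/44$. Write $g=as^2+r$ with $0\le r<s^2$. Proposition 3.10, with $q\le a+4$, gives
$$t_d(g)\le(7s+8)a+14\sqrt r+31\le\frac{660g}{d}+45\sqrt g.$$
For $3\le d\le30$, Proposition 3.3 gives $t_d(g)\le48g\le1440g/d$. $\square$

## 4 Conclusions

Teaching a closed surface with equal balls takes a number of points proportional to the genus in every fixed dimension, and proportional to its square root when the dimension is free. The linear cost is a consequence of the learner's rule, since abstract triangulations and polyhedral surfaces in $\mathbb R^3$ can both have sublinearly many vertices.

The constants are not determined. In $\mathbb R^3$ the asymptotic number of points per handle lies between $2/5$ and $4$. The dependence on the dimension is also open. By (2) and (F3), teaching with $O(\sqrt g)$ points requires dimension $\Omega(\log g)$, while the construction given here uses dimension of order $\sqrt g$.

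## References

1. E. Borghini and E. G. Minian. The covering type of closed surfaces and minimal triangulations. arXiv:1712.02833.
2. H. S. M. Coxeter. Regular skew polyhedra in three and four dimensions, and their topological analogues. *Proc. London Math. Soc.* 43, 1937.
3. M. J. Dunwoody. The accessibility of finitely presented groups. *Invent. Math.* 81, 1985.
4. H. Edelsbrunner, M. Kahle and S. Kanazawa. Maximum persistent Betti numbers of Čech complexes. arXiv:2409.05241.
5. H. Edelsbrunner and J. Pach. Maximum Betti numbers of Čech complexes. *SoCG*, 2024. arXiv:2310.14801.
6. D. Gaboriau. Coût des relations d'équivalence et des groupes. *Invent. Math.* 139, 2000.
7. M. Goff. Extremal Betti numbers of Vietoris–Rips complexes. *Discrete Comput. Geom.* 46, 2011.
8. J. N. Grima and K. E. Evans. Auxetic behavior from rotating squares. *J. Mater. Sci. Lett.* 19, 2000.
9. M. Jungerman and G. Ringel. Minimal triangulations on orientable surfaces. *Acta Math.* 145, 1980.
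10. M. Karoubi and C. Weibel. On the covering type of a space. *Enseign. Math.* 62, 2016.
11. M. A. Koyama, F. Mémoli, V. Robins and K. Turner. Computation of degree-1 persistent homology on larger point-clouds using the Reduced Vietoris–Rips filtration. arXiv:2307.16333.
12. W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.* 4, 1994.
13. P. McMullen, C. Schulz and J. M. Wills. Polyhedral 2-manifolds in $E^3$ with unusually large genus. *Israel J. Math.* 46, 1983.
14. P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39, 2008.
15. G. Ringel and J. W. T. Youngs. Das Geschlecht des symmetrischen vollständigen dreifärbbaren Graphen. *Comment. Math. Helv.* 45, 1970.
16. K. Schütte and B. L. van der Waerden. Das Problem der dreizehn Kugeln. *Math. Ann.* 125, 1953.
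17. G. T. Toussaint. The relative neighbourhood graph of a finite planar set. *Pattern Recognition* 12, 1980.
18. P. Wang, A. Givchi and P. Shafto. Learning a manifold from a teacher's demonstrations. arXiv:1910.04615.
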